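# Sharp Rates for Learning Marginally Stable Eigenvalues under Semi-Parametric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz, Boczar and Recht showed that a marginally stable, partially observed linear system can be identified from $N$ Gaussian inputs, even when bounded noise is chosen by an adversary who sees the inputs with delay $T$. We determine how accurately a simple eigenvalue $\lambda$ on or near the unit circle can be learned in their model. The local minimax rate is
$$N^{-1/2}(\log H)^{-3/2},\qquad H=\min\{T,\ N,\ (1-|\lambda|)^{-1}\}.$$
The classical $1/N$ rate for unit roots is therefore impossible even against an oblivious adversary, yet the rate $N^{-1/2}$ can be beaten. If only the energy of the noise is bounded, the exponent $3/2$ becomes $1$. In that model we also find the exact asymptotic risk for scalar systems. At a unit root it is the inverse square of a Landau constant.

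## 1 Introduction

Long memory affects system identification in two opposite ways. It inflates the variance of naive regressions. It also amplifies the effect of a small change in the dynamics, so that under independent noise a unit root can be estimated with error $1/N$ from $N$ observations (White, 1958; Simchowitz et al., 2018).

Simchowitz, Boczar and Recht (2019), henceforth SBR, removed the first effect by prefiltering, in a model that permits worst-case noise. Their Corollary 2.2 recovers the Markov parameters at rate $(\log N/N)^{1/2}$ and a state-space realization at rate $(\log N/N)^{1/4}$. Later perturbation bounds for the realization step bring the second rate down to the first. For an eigenvalue on the unit circle, this leaves a gap between roughly $N^{-1/2}$ and $N^{-1}$.

We close this gap up to constants. First, we construct noise that hides all but a polylogarithmic part of the benefit of long memory from every estimator. Second, we give an estimator that recovers the remaining part. The resulting rate shows how much the stability gap and the adversary's delay are worth to the learner.

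### 1.1 Problem Statement

A system $\mathsf S=(A,B,C,D,B_w,D_z)$ with state dimension $n$ evolves from $x_1=0$ by
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_zz_t .$$
The learner observes $(u_t,y_t)_{t\le N}$. As in SBR, there is a filtration $(\mathcal F_t)_{t\in\mathbb Z}$ such that
$$u_t\in\mathcal F_t,\qquad u_t\mid\mathcal F_{t-1}\sim\mathcal N(0,I),\qquad (w_t,z_t)\in\mathcal F_{t-T}.$$
The fields with $t\le0$ may contain the adversary's private randomness, so $T\ge N$ describes oblivious noise.

**Definition 1.1 (Noise Models).** In the *amplitude model*, noise is admissible if $\|w_t\|,\|z_t\|\le1$ for all $t$, and we set $\beta=3/2$. In the *energy model*, it is admissible if $\sum_t\|w_t\|^2\le N$ and $\sum_t\|z_t\|^2\le N$, and we set $\beta=1$. Both constraints must hold almost surely.

The amplitude model is the adversarial model of SBR, with dimension factors absorbed into $B_w$ and $D_z$. Their proofs use it only through the energy bound it implies.

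### 1.2 Multiscale Instruments

The idea of the estimator is visible in the system $x_{t+1}=\lambda x_t+u_t+w_t$ with $\lambda\approx1$. A candidate value $\nu$ leaves the residual
$$x_{t+1}-\nu x_t-u_t=w_t+(\lambda-\nu)x_t .$$
Split a time interval into quarters. Input applied during the second quarter shifts the state throughout the third and does not affect the first. We can therefore test $\nu$ by correlating that input with a contrast between the third and first quarters of the residual. There are $J\asymp\log H$ scales on which to do this.

The adversary must divide its budget among the scales. Contrasts of *averages* are typically $O(J^{-1/2})$, by Bessel's inequality. For a bounded sequence, contrasts of *maxima* are typically $O(J^{-1})$, by a telescoping argument. Pooling the scales gains a further $J^{1/2}$ in both cases.

**Theorem 1.2 (Informal).** *A simple eigenvalue near the unit circle can be estimated at rate $N^{-1/2}(\log H)^{-\beta}$. If the process noise reaches its mode, no estimator is faster.*

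### 1.3 Organization

Section 2 states the results. Section 3 proves the lower bound, Section 4 constructs and analyzes the estimator, and Section 5 discusses related work. Appendix A proves three lemmas from Section 4, and Appendix B derives the exact constant.

## 2 Rates for Learning an Eigenvalue

Fix a reference system $\mathsf S_0$ that is minimal (controllable from $u$ and observable), has spectral radius one, and has an algebraically simple eigenvalue $\lambda_0$ with $|\lambda_0|=1$. The rest of its spectrum may include Jordan blocks on the unit circle.

Let $\mathcal U_\eta$ be the set of systems with $\rho(A)\le1$ whose matrices are within $\eta$ of those of $\mathsf S_0$. For small $\eta$, each has exactly one eigenvalue $\lambda$ near $\lambda_0$. Let $P$ be its spectral projector, and put
$$\gamma=1-|\lambda|,\qquad H=\min\{T,N,1/\gamma\},\qquad r(\mathsf S)=N^{-1/2}(\log H)^{-\beta}.$$

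In Sections 2–4 and Appendix A, the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $\mathsf S_0$. Signals vanish for $t\le0$. We write $\mathsf L$ for the lag operator and $\|\cdot\|_2$ for the $\ell_2$ norm over time.

**Theorem 2.1 (Lower Bound).** *Suppose $PB_w\ne0$ at $\mathsf S_0$. For every sufficiently small $\eta$ there is $c>0$ such that the following holds in either noise model, for all $N,T\ge2$ and $\mathsf S\in\mathcal U_\eta$.*

*There is a system $\mathsf S'\in\mathcal U_{2\eta}$, differing from $\mathsf S$ only in $A$ and with $\|A'-A\|\lesssim r(\mathsf S)$. There is also an admissible noise for each of the two systems. Under one of the two, any given estimator of the eigenvalue has error at least $c\,r(\mathsf S)$ with probability at least $2/5$. This holds even if the states are observed.*

**Theorem 2.2 (Upper Bound).** *There are $\eta,T_0,N_0$ such that, in either noise model and for all $T\ge T_0$ and $N\ge N_0$, the estimator of Section 4 satisfies*
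$$|\hat\lambda-\lambda|\lesssim r(\mathsf S)\quad\text{with probability at least }9/10,$$
*for every $\mathsf S\in\mathcal U_\eta$ and every admissible noise.*

The estimator does not know $\gamma$. It uses $\mathsf S_0$ only to localize a pilot estimate and to select one input and one output coordinate. As in SBR's recovery guarantee, the delay must exceed a constant depending on the system.

For example, take oblivious bounded noise and the systems in $\mathcal U_\eta$ with $\gamma\le N^{-1/2}$. The minimax rate is then $N^{-1/2}(\log N)^{-3/2}$. By the case $\beta=1$ of Theorem 2.1, any guarantee that uses only the energy of the noise misses this rate by a factor $\sqrt{\log N}$. We do not treat repeated target eigenvalues or optimize the dependence on $\mathsf S_0$.

### 2.1 The exact value of delay

Consider $x_{t+1}=ax_t+u_t+w_t$, with $x_1,\dots,x_{N+1}$ observed, in the energy model. Define
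$$\mathfrak R(N,\eta)=\inf_{\hat a}\ \sup_{|a|\le1,\ |a-a_0|\le\eta}\ \sup_{w}\ N\,\mathbb E(\hat a-a)^2,$$
$$\Gamma_T(a)=\sum_{j=0}^{T-2}b_j^2a^{2j},\qquad b_j=4^{-j}\binom{2j}{j}.$$

**Theorem 2.3 (Exact Risk).** *For every fixed $T\ge2$ and $|a_0|\le1$,*
$$\lim_{\eta\to0}\liminf_{N\to\infty}\mathfrak R(N,\eta)=\lim_{\eta\to0}\limsup_{N\to\infty}\mathfrak R(N,\eta)=\Gamma_T(a_0)^{-2}.$$

The numbers $\Gamma_T(1)=1,\ 5/4,\ 89/64,\dots$ are the Landau constants, which grow like $\pi^{-1}\log T$. The instruments that approach this risk use inputs applied *after* the state they instrument.

## 3 Lower Bound from Multiscale Noise

We prove Theorem 2.1. Let $J=\lfloor\log_2H\rfloor\ge1$ and $\omega=\lambda/|\lambda|$. For a small constant $c_1$, set
$$\sigma=c_1J^{1/2-\beta},\qquad \epsilon=\frac{c_1\sigma}{\sqrt{NJ}}=c_1^2N^{-1/2}J^{-\beta}.$$
Both systems will have $z_t=0$.

**Step 1: Move the eigenvalue through the noise channel.** Let $U$ have orthonormal rows spanning the real and imaginary parts of a left eigenvector for $\lambda$. It has one row if $\lambda_0$ is real and two otherwise, and $UA=A_2U$ for a real matrix $A_2$.

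Since $PB_w\ne0$ at $\mathsf S_0$, there is a coordinate vector $\mathsf e$ for which $b=UB_w\mathsf e$ has $\|b\|\gtrsim1$. The pair $(A_2,b)$ is uniformly controllable. In the two-row case, this is because the eigenvalues of $A_2$ stay away from the real axis.

Ackermann's pole-placement formula gives a real row $k$, with $\|k\|\lesssim\epsilon$, such that the spectrum of $A_2+bk$ is $1-\epsilon$ times that of $A_2$. Put
$$K=\mathsf e\,kU,\qquad A'=A+B_wK .$$
Then $UA'=(A_2+bk)U$, and $A'=A$ on $\ker U$. Thus $\lambda$ and its conjugate are multiplied by $1-\epsilon$, and the other eigenvalues are unchanged. Diagonalizing $A_2$ and $A_2+bk$ gives a matrix $W$ with
$$KA^j=\operatorname{Re}(\lambda^jW),\qquad \|W\|\lesssim\epsilon,\qquad \sum_{j\ge0}\|KA'^j\|\lesssim\sum_{j\ge0}\epsilon(1-\epsilon)^j=1. \tag{3.1}$$

**Step 2: Isolate what the adversary cannot see.** Let $x^u$ be the noiseless state of $\mathsf S$. Write $Kx^u_t=s_t^{\rm new}+s_t^{\rm old}$, where $s_t^{\rm old}$ collects the inputs up to time $t-T$. Then $s_t^{\rm new}=\operatorname{Re}(\omega^tX_t)$, where
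$$X_t=\sum_{i=1}^N\varphi_{t-i}\,\bar\omega^{\,i+1}WBu_i,\qquad \varphi_j=|\lambda|^{j-1}\mathbf 1\{1\le j<T\}.$$
The sequence $\varphi$ lies in $[0,1]$ and has total variation at most $2$. Hence $\sum_j(\varphi_{j+d}-\varphi_j)^2\le2d$ for $d\ge0$, and for all integers $t,t'$,
$$\mathbb E\|X_t\|^2\lesssim\epsilon^2H,\qquad \mathbb E\|X_t-X_{t'}\|^2\lesssim\epsilon^2|t-t'|. \tag{3.2}$$
Summation by parts bounds $\|s_t^{\rm old}\|$ by $2\max_{m\le N}\|\sum_{i\le m}\bar\omega^{\,i+1}WBu_i\|$. By Doob's inequality,
$$\mathbb E\max_{t\le N}\|s_t^{\rm old}\|^2\lesssim\epsilon^2N\le c_1^2. \tag{3.3}$$

**Step 3: Hide it.** Let $\bar N\le2N$ be the least multiple of $2^J$ that is at least $N$. Give each $\tau\in\{0,\dots,\bar N\}$ a level $j$, the largest $j\le J$ for which $2^j$ divides $\tau$. Define the tent $\Lambda_\tau(t)=(1-2^{-j}|t-\tau|)_+$. Successive linear interpolation gives $X=\sum_\tau d_\tau\Lambda_\tau$ on $\{0,\dots,\bar N\}$, where
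$$d_\tau=\begin{cases}X_\tau,&j=J,\\ X_\tau-\tfrac12(X_{\tau-2^j}+X_{\tau+2^j}),&j<J.\end{cases}$$
Level $j$ has at most $3N2^{-j}$ tents, each with $\mathbb E\|d_\tau\|^2\lesssim\epsilon^22^j$ by (3.2). Therefore $\mathbb E\sum_\tau\|d_\tau\|^2\lesssim\epsilon^2NJ$.

Draw complex vectors $\vartheta_\tau$, independent of $u$, whose real and imaginary coordinates are i.i.d. with density $p(v)=\cos^2(\pi v/2)$ on $[-1,1]$. Define
$$\xi_t=\sigma\operatorname{Re}\Big(\omega^t\sum_\tau\vartheta_\tau\Lambda_\tau(t)\Big).$$
Given $u$, adding $s^{\rm new}$ to $\xi$ amounts to shifting each $\vartheta_\tau$ by $d_\tau/\sigma$. A scalar shift $d$ has squared Hellinger distance
$$\int\Big(\sqrt{p(v-d)}-\sqrt{p(v)}\Big)^2dv\le d^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2d^2}{4}.$$
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Thus
$$\mathrm{TV}\big((u,\xi+s^{\rm new}),\,(u,\xi)\big)\lesssim\epsilon\sqrt{NJ}/\sigma=c_1. \tag{3.4}$$
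The tents of any one level sum to at most $1$, so
$$\|\xi_t\|\lesssim\sigma J,\qquad \mathbb E\|\xi_t\|^2\lesssim\sigma^2J. \tag{3.5}$$

**Step 4: Define the two adversaries.** For a sequence $v$, let $\hat x[v]$ solve $\hat x_{t+1}=A'\hat x_t+B_wv_t$ with $\hat x_1=0$. Substituting into the dynamics verifies two facts.

- Under $\mathsf S'$, the noise $w'=\xi$ produces the state $x^u+\hat x[\xi+s^{\rm new}+s^{\rm old}]$.
- Under $\mathsf S$, with $v=\xi+s^{\rm old}$, the noise $w=v+K\hat x[v]$ produces the state $x^u+\hat x[\xi+s^{\rm old}]$.

Both noises respect the delay. By (3.4), the two laws of $(u,x,y)$ are $O(c_1)$ apart in total variation.

By (3.1), the map $v\mapsto w$ is bounded on $\ell_\infty$ and on $\ell_2$. By (3.3), (3.5) and Markov's inequality, each noise violates its constraint with probability $O(c_1^2)$. Replace each noise by zero from the first time a violation would occur. This preserves the delay and changes each law by $O(c_1^2)$.

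For small $c_1$, the resulting laws are within $1/5$ in total variation, and $\mathsf S'\in\mathcal U_{2\eta}$. The eigenvalues differ by $\epsilon|\lambda|$, so Le Cam's two-point argument completes the proof. ∎

## 4 Upper Bound from Prefiltered Multiscale Instruments

For small $\eta$, the following hold uniformly on $\mathcal U_\eta$. The controllability and observability matrices are well conditioned, $\lambda$ is separated from the other eigenvalues, and $\|P\|\lesssim1$. The Schur form gives $\|A^j\|\lesssim(1+j)^{n-1}$. Minimality implies $CPB\ne0$, so after relabeling coordinates, $|(CPB)_{11}|\gtrsim1$.

For a polynomial $f(\zeta)=\sum_{i=0}^Rf_i\zeta^i$, put $y_t^f=\sum_if_iy_{t-R+i}$. Unrolling the dynamics gives
$$y_t^f=Cf(A)x_{t-R}+\sum_{j=0}^R\big(E_ju_{t-j}+E_j'w_{t-j}+E_j''z_{t-j}\big). \tag{4.1}$$
The matrices $E_j,E_j',E_j''$ are linear in $f$. They are $O(1)$ when $R$ and the coefficients of $f$ are.

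### 4.1 The estimator

**Pilot.** Let $\mathcal P$ be a small closed ball of real monic polynomials of degree $n$, centered at the characteristic polynomial of $\mathsf S_0$. Choose it so that each member has one root in a fixed small disc centered at $\lambda_0$, with all other roots bounded away from that disc. Take $\eta$ small enough that $\mathcal P$ contains every characteristic polynomial from $\mathcal U_\eta$.

With $N_1=\lfloor N/2\rfloor$ and time ranging over $2n<t\le N_1$, let $\tilde f$ minimize over $\mathcal P$ the convex loss
$$\mathcal L(f)=\|y^f\|_2+\sum_{j=n+1}^{2n}\Big\|\sum_ty_t^fu_{t-j}^\top\Big\|_F .$$
Factor $\tilde f(\zeta)=(\zeta-\tilde\lambda)q(\zeta)$, where $\tilde\lambda$ is the root in the disc.

**Lemma 4.1 (Pilot).** *If $T\ge2n+1$, the event*
$$\mathcal E=\big\{|\tilde\lambda-\lambda|\le N^{-1/3},\ \ \|q(A)(I-P)\|\le N^{-1/3}\big\}\in\mathcal F_{N_1}$$
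*has probability $1-o(1)$, uniformly over systems and admissible noises.*

**Scales.** Set $\omega=\tilde\lambda/|\tilde\lambda|$ and $\tilde H=\min\{T,\ N^{1/3},\ |1-|\tilde\lambda||^{-1}\}$. Let $J$ be the largest integer with $16^J\le\tilde H^{1/4}$. If $J=0$, output $\tilde\lambda$. Otherwise put
$$\ell=4^J,\qquad h=\ell^2,\qquad \kappa=J^{\beta-1/2},\qquad \tilde r=N^{-1/2}J^{-\beta}.$$
On $\mathcal E$ we have $\tilde H\ge H^{1/3}/2$. Choosing $\eta$ small and $T_0,N_0$ large therefore makes $J$ exceed any required constant, and gives $J\gtrsim\log H$. With $\mu=\lambda\bar\omega$, we also have on $\mathcal E$
$$h\le\min\{T,N^{1/12}\},\qquad |1-\mu|\le\min\{2h^{-4},\ \gamma+2N^{-1/3}\}. \tag{4.2}$$

**Prefiltering.** The candidates are
$$\mathcal G=\{\nu\in\tilde\lambda+\tilde r(\mathbb Z+\mathrm i\mathbb Z):|\nu-\tilde\lambda|\le2N^{-1/3}\}.$$
For $\nu\in\mathcal G$, let $f_\nu=(\zeta-\nu)q^{3n+3}$, which has degree $R=O(1)$. Define the residual sequence
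$$e(\nu)=(1-\mathsf L^h)^3\big(\bar\omega^{\,t}(y_t^{f_\nu})_1\big)_t .$$
The power of $q$ removes the other modes. The factor $(1-\mathsf L^h)^3$ is a subsampled prefilter of the kind used by SBR. It suppresses the accumulated state of the remaining mode without altering the response at lags below $h$.

**Contrasts.** Divide the last $N'=h\lfloor N/(4h)\rfloor$ times into *blocks* of length $h$, and each block into $\ell$ *cells* of length $\ell$. Let $\bar e_i(\nu)$ be the average of $e(\nu)$ over the second half of cell $i$.

Repeatedly quartering each block produces *nodes* $I$ of lengths $h,h/4,\dots,4\ell$. The quarters $I_1,\dots,I_4$ of a node are unions of cells, and $\sum_I|I|=N'J$. For a real sequence $v$ indexed by cells, define
$$\Delta_I(v)=\max_{i\subset I_3}v_i-\max_{i\subset I_1}v_i$$
in the amplitude model. In the energy model, replace both maxima by averages.

**Estimate.** Let $\chi_I(t)=\operatorname{Re}(\omega^t)(\mathbf 1_{I_2}-\mathbf 1_{I_4})(t)$. For $\Pi\in\{\operatorname{Re},\operatorname{Im}\}$, put
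$$Z_\Pi(\nu)=\sum_I\Big(\sum_t\chi_I(t)(u_t)_1\Big)\arctan\big(\kappa\,\Delta_I(\Pi\bar e(\nu))\big).$$
The estimate $\hat\lambda$ minimizes $|Z(\nu)|$ over $\mathcal G$, where $Z=Z_{\rm Re}+\mathrm iZ_{\rm Im}$.

### 4.2 Proof of Theorem 2.2

For a sequence $v$ on the cells of one block, let $\|v\|_\bullet$ be its maximum modulus in the amplitude model and its root mean square in the energy model. The next lemma is the source of the two exponents.

**Lemma 4.2 (Most Contrasts Are Small).** *For real $v$, summing over the nodes of one block,*
$$\frac1{hJ}\sum_I|I|\,|\Delta_I(v)|\le\frac{8\|v\|_\bullet}{\kappa}.$$

*Proof.* In the amplitude model, write $m_I=\max_{i\subset I}v_i$. Then $m_I-\frac14\sum_{j=1}^4m_{I_j}\ge\frac14|\Delta_I|$. Multiplying by $|I|$ and summing over nodes telescopes the left side, so
$$\tfrac14\sum_I|I|\,|\Delta_I|\le h\max_iv_i-\ell\sum_iv_i\le2h\|v\|_\bullet .$$
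In the energy model, the functions $\mathbf 1_{I_3}-\mathbf 1_{I_1}$ are orthogonal. Bessel's inequality gives $\sum_I|I|\Delta_I^2\le8h\|v\|_\bullet^2$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 4.3 (Residual Size).** *For large $N$, with probability at least $0.95$, the event $\mathcal E$ holds and*
$$\max_{\nu\in\mathcal G}\ \frac h{N'}\sum_{\rm blocks}\|\bar e(\nu)\|_\bullet\lesssim1 .$$

**Lemma 4.4 (Drift and Fluctuation).** *Condition on $\mathcal F_{N_1}$ and suppose $\mathcal E$ holds. There is $\alpha\in\mathbb C$ with $|\alpha|\asymp1$ such that, for every $\nu\in\mathcal G$ and both choices of $\Pi$,*
$$Z_\Pi(\nu)=\kappa N'J\Big(\theta_\Pi(\nu)\,\Pi[\alpha(\lambda-\nu)]+O\big(|\lambda-\nu|/\ell+N^{-2}\big)\Big)+M_\Pi(\nu),$$
*where $\mathbb E\,M_\Pi(\nu)^4\lesssim(NJ)^2$ and*
$$\theta_\Pi(\nu)=\frac1{N'J}\sum_I\frac{|I|}{1+\kappa^2\Delta_I(\Pi\bar e(\nu))^2}.$$

We now prove the theorem. Work on the event of Lemma 4.3. By Lemma 4.2 and Markov's inequality, nodes with $\kappa|\Delta_I|=O(1)$ carry at least half of the total weight $N'J$. Hence $1\lesssim\theta_\Pi(\nu)\le1$ for all $\nu$ and $\Pi$.

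Put $d_\nu=|\lambda-\nu|/\tilde r$ and $M=M_{\rm Re}+\mathrm iM_{\rm Im}$, and note that $\kappa NJ\tilde r=\sqrt{NJ}$. Once $\ell$ is large enough, Lemma 4.4 gives constants $c_2,c_3>0$ with
$$c_2d_\nu-1\le\frac{|Z(\nu)-M(\nu)|}{\sqrt{NJ}}\le c_3d_\nu+1 .$$
Conditionally on $\mathcal F_{N_1}$ and on $\mathcal E$, the fourth-moment bound gives
$$\mathbb P\Big[\exists\nu:\ |M(\nu)|>c_4\sqrt{NJ}\,(1+d_\nu)^{3/4}\Big]\lesssim c_4^{-4}\sum_{\nu\in\mathcal G}(1+d_\nu)^{-3}\lesssim c_4^{-4},$$
because $\mathcal G$ lies in a planar lattice of spacing $\tilde r$. Choose $c_4$ to make this probability at most $0.05$.

Outside this event, a grid point with $d_\nu\le1$ has $|Z(\nu)|\lesssim\sqrt{NJ}$. The minimizer therefore satisfies $c_2d_{\hat\lambda}-c_4(1+d_{\hat\lambda})^{3/4}\lesssim1$. This forces $d_{\hat\lambda}\lesssim1$, so $|\hat\lambda-\lambda|\lesssim\tilde r\lesssim r(\mathsf S)$. ∎

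## 5 Related Work

Under independent Gaussian noise, Simchowitz et al. (2018) show that a scalar system with gap $\gamma$ is learned at rate $\sqrt{\gamma/N}+1/N$. Zhou and Tu (2026) sharpen instance-wise bounds for least squares. For bounded i.i.d. noise, Zeng, Yu and Ozay (2025) show that the $1/N$ rate of set-membership estimation is optimal. With partial observations, Tsiamis and Pappas (2019) and Sarkar, Rakhlin and Dahleh (2021) give realization bounds that are linear in the Hankel error. Bakshi et al. (2023) give polynomial guarantees under marginal stability. All of these assume stochastic noise.

Randomized inputs as a defense against arbitrary noise go back at least to Goldenshluger and Polyak (1993). SBR is the closest work to ours, and we take from it the delay model and the use of prefiltering. Hazan, Kakade and Singh (2020) and Simchowitz, Singh and Hazan (2020) obtain $\tilde O(N^{-1/2})$ identification bounds under oblivious noise for use in control. Kim and Lavaei (2025) treat sparse attacks. We know of no earlier sharp rate for a marginally stable eigenvalue in the model of SBR.

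Our exponents were suggested by the Brownian sheet. Its small-ball exponent is of order $\varepsilon^{-2}\log^3(1/\varepsilon)$ in the supremum norm (Talagrand, 1994), against $\varepsilon^{-2}\log^2(1/\varepsilon)$ in $L^2$. We do not use these results. The tent expansion of Section 3 is the classical Lévy–Ciesielski one, and the $\cos^2$ density is the minimizer of Fisher information on an interval (see Bickel, 1981). Contrasts of local extrema appear in the morphological wavelets of Heijmans and Goutsias (2000). The extremal function in Appendix B is due to Landau (1913). That argument is also related to least favorable spectra in robust filtering (Kassam and Poor, 1985) and to optimal instruments for stationary time series (Hansen, 1985).

## Appendix A: Supporting Proofs for Section 4

### A.1 Proof of Lemma 4.1

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Suppose the vectors $k_t$ are predictable, the scalars $g_t$ are conditionally standard Gaussian, and $V=I+\sum k_tk_t^\top$. Then with probability $1-\delta$,
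$$\Big\|V^{-1/2}\sum k_tg_t\Big\|^2\le\log\det V+2\log(1/\delta).$$

Write $y_t^f=s_t^f+v_t^f$, where $s_t^f$ is the response to $u_t,\dots,u_{t-2n}$. By (4.1), the coefficient of $u_{t-j}$ in $s_t^f$ is $CA^{j-n-1}f(A)B$ for $n<j\le2n$.

Each coordinate of $v_t^f$ has the form $\langle f,k_t\rangle$, with $k_t\in\mathbb R^{n+1}$ measurable with respect to $\mathcal F_{t-2n-1}$ and $\mathbb E\|k_t\|^2\lesssim N^{2n}$. Thus $\log\det V\lesssim\log N$ with probability $1-o(1)$.

Apply the bound above, with $\delta=1/N$, to each lag and pair of coordinates. Apply Chebyshev's inequality to the finitely many sample autocovariances of $u$ that involve $s^f$. With probability $1-o(1)$, for all $f\in\mathcal P$ and $n<j\le2n$, we get $\|s^f\|_2\lesssim\sqrt N$ and
$$\Big\|\sum_ty_t^fu_{t-j}^\top-(N_1-2n)\,CA^{j-n-1}f(A)B\Big\|\lesssim\sqrt{\log N}\,\big(\sqrt N+\|y^f\|_2\big). \tag{A.1}$$

If $f$ is the characteristic polynomial of $A$, then $f(A)=0$, and (4.1) gives $\|y^f\|_2\lesssim\sqrt N$. Hence $\mathcal L(\tilde f)\lesssim\sqrt{N\log N}$. Applying (A.1) to $\tilde f$ yields
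$$\|CA^i\tilde f(A)B\|\lesssim N^{-1/2}\log N\qquad(0\le i<n).$$
Observability gives the same bound for $\tilde f(A)B$. Since $\tilde f(A)$ commutes with $A$, controllability gives it for $\tilde f(A)$.

Finally, $(\lambda-\tilde\lambda)q(\lambda)$ is an eigenvalue of $\tilde f(A)$, and $|q(\lambda)|\gtrsim1$. Also, $A-\tilde\lambda I$ has a bounded inverse on the range of $I-P$. Both quantities in $\mathcal E$ are therefore $O(N^{-1/2}\log N)$. ∎

### A.2 Proof of Lemma 4.3

Assume $\mathcal E$ and $\|u\|_2\lesssim\sqrt N$, which together have probability $1-o(1)$. On $\mathcal E$,
$$f_\nu(A)=(\lambda-\nu)q(\lambda)^{3n+3}P+O(N^{-n-1}),\qquad |\lambda-\nu|\le3N^{-1/3}. \tag{A.2}$$
By (4.1) and (A.2), the residual $e(\nu)$ is a sum of four sequences.

*Noise terms.* These form a sum of $O(1)$ shifted copies of $w$ and $z$ with bounded coefficients. The sum has amplitude $O(1)$ in the amplitude model and energy $O(N)$ in the energy model. In both cases it contributes $O(1)$.

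For each of the other three sequences, it suffices to show that its squared cell averages sum to $O(N/h)$. The claim then follows by Cauchy–Schwarz, since $\|\cdot\|_\bullet$ is at most the Euclidean norm.

*Recent inputs.* Each cell average is affine in $\nu$. Given $\mathcal F_{N_1}$, its two coefficients have mean square $O(1/\ell)$. Summing over $N'/\ell$ cells gives expectation $O(N/h)$. Markov's inequality gives the required bound for all $\nu$ at once, with probability $0.96$.

*Remainder in (A.2).* Since $\|x_t\|\lesssim N^n$, every entry is $O(1/N)$.

*The mode $\lambda$.* This sequence is $(1-\mathsf L^h)^3X$ times a scalar of size $O(N^{-1/3})$, where $X_t=\bar\omega^{\,t}(CPx_{t-R})_1$. The dynamics give $(1-\mu\mathsf L)X=\phi$ with $\|\phi\|_2\lesssim\sqrt N$. Hence $\|X\|_2\le\min\{N,1/\gamma\}\|\phi\|_2$. Expanding $1-\mathsf L=(1-\mu\mathsf L)-(1-\mu)\mathsf L$ and using (4.2),
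$$\|(1-\mathsf L^h)^3X\|_2\le h^3\|(1-\mathsf L)^3X\|_2\lesssim h^3\big(\|\phi\|_2+|1-\mu|^3\|X\|_2\big)\lesssim h^3\sqrt N .$$
The energy of the sequence is thus $O(h^6N^{1/3})$. This is $O(N/h)$ because $h\le N^{1/12}$. ∎

### A.3 Proof of Lemma 4.4

We use Meyer's inequality for the Gaussian divergence (Nualart, 2006, Section 1.5). If $g$ is a standard Gaussian vector and $V$ is a bounded Lipschitz vector field, then $\delta V=\langle g,V(g)\rangle-\operatorname{div}V(g)$ has mean zero. Moreover, with a constant independent of the dimension,
$$\|\delta V\|_{L^4}\lesssim\sup\|V\|+\operatorname{ess\,sup}\|\nabla V\|_F .$$

**Step 1: Freeze one block.** Fix a block $(t_0,t_0+h]$, and let $g$ be the vector of first input coordinates in it. Condition on $\mathcal F_{t_0}$ and on the other input coordinates in the block. Then $g$ is standard Gaussian. Since $h\le T$, the noise in the block is fixed. So are the terms of $e(\nu)$ lagged by $h$, $2h$ and $3h$.

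Thus $e(\nu)$ is affine in $g$, with $\partial e_t/\partial g_s=\bar\omega^{\,t}F_{t-s}$. Here $F_j=0$ for $j<0$ and $F_j=O(1)$ for $0\le j\le R$. By (4.1) and (A.2),
$$F_j=\alpha_0(\lambda-\nu)\lambda^j+O(N^{-2})\quad(R<j\le h), \tag{A.3}$$
where $\alpha_0=q(\lambda)^{3n+3}\lambda^{-R-1}(CPB)_{11}$ satisfies $|\alpha_0|\asymp1$.

The block contributes $\langle g,V\rangle=\delta V+\operatorname{div}V$ to $Z_\Pi(\nu)$, where
$$V=\sum_I\psi_I\chi_I,\qquad \psi_I=\arctan\big(\kappa\Delta_I(\Pi\bar e(\nu))\big).$$

**Step 2: Bound the fluctuation.** The functions $\mathbf 1_{I_2}-\mathbf 1_{I_4}$ are orthogonal and $|\operatorname{Re}\omega^t|\le1$. Therefore $\|\sum_Ic_I\chi_I\|^2\le\sum_I|I|c_I^2$ for all real $c_I$. In particular, $\|V\|^2\lesssim hJ$.

In the gradient of $\bar e_i$, lags up to $R$ contribute $O(1/\ell)$ to $O(\ell)$ coordinates. Longer lags contribute $O(N^{-1/3})$ to at most $h$ coordinates. Hence
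$$\|\nabla\bar e_i\|^2\lesssim1/\ell+hN^{-2/3}\lesssim1/\ell .$$
Maxima and averages inherit this bound almost everywhere. Since $\kappa^2\le J^2\le\ell$,
$$\|\nabla V\|_F^2\le\sum_I|I|\,\|\nabla\psi_I\|^2\lesssim hJ\kappa^2/\ell\le hJ .$$
The terms $\delta V$ from successive blocks are thus martingale differences with $L^4$ norm $O(\sqrt{hJ})$. Let $M_\Pi(\nu)$ be their sum. The inequalities of Burkholder and Minkowski give $\|M_\Pi(\nu)\|_{L^4}^2\lesssim(N'/h)\,hJ\le NJ$.

**Step 3: Compute the drift.** Write $\partial_I$ for the derivative in direction $\chi_I$. Then
$$\operatorname{div}V=\sum_I\frac{\kappa\,\partial_I\Delta_I}{1+\kappa^2\Delta_I^2}.$$
By causality, $\partial_I\bar e_i=0$ for cells in $I_1$. If $t$ lies in the second half of a cell in $I_3$, then $t$ precedes $I_4$ and is more than $R$ steps after $I_2$, provided $\ell>2R$. By (A.3),
$$\partial_Ie_t=\alpha_0(\lambda-\nu)\sum_{s\in I_2}\mu^{t-s}\,\frac{1+\bar\omega^{2s}}2+O(|I|N^{-2}).$$
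By (4.2), $\mu^{t-s}=1+O(1/\ell)$. If $\lambda_0$ is real, so is $\tilde\lambda$, and $\bar\omega^2=1$. Otherwise $\sum_{s\in I_2}\bar\omega^{2s}=O(1)$. Take $\alpha=\alpha_0/4$ in the first case and $\alpha=\alpha_0/8$ in the second. Uniformly over cells in $I_3$,
$$\partial_I\bar e_i=|I|\Big(\alpha(\lambda-\nu)+O\big(|\lambda-\nu|/\ell+N^{-2}\big)\Big).$$
Almost everywhere, the derivative of a maximum is the derivative of one of its arguments. So for maxima, as for averages, $\partial_I\Delta_I$ is $\Pi$ applied to an expression of this form. Summing over nodes and blocks proves the lemma. ∎

## Appendix B: Proof of Theorem 2.3

Let $Q_a(\zeta)=\sum_{j=0}^{T-2}b_j(a\zeta)^j$, and abbreviate $Q=Q_{a_0}$ and $\Gamma=\Gamma_T(a_0)$. Since $\sum_jb_j\zeta^j=(1-\zeta)^{-1/2}$,
$$Q_a(\zeta)^2=\sum_{j=0}^{T-2}a^j\zeta^j+O(\zeta^{T-1}). \tag{B.1}$$
The $b_j$ are positive and strictly decreasing. By the Eneström–Kakeya theorem, $Q_a$ has no zero in the closed unit disc when $|a|\le1$.

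We write $x_t=x_t^{\rm new}+x_t^{\rm old}$, where $x_t^{\rm new}=\sum_{j=0}^{T-2}a^ju_{t-1-j}$ and $x_t^{\rm old}\in\mathcal F_{t-T}$. Implicit constants below may depend on everything fixed before $N\to\infty$.

### B.1 Upper bound

For a real Laurent series $c(\zeta)=\sum_{j\le T-2}c_j\zeta^j$, put $\Phi_c(a)=\sum_{j=0}^{T-2}c_ja^j$. The function $c^\star=Q(\zeta)/Q(1/\zeta)$ has this form and has modulus one on the unit circle. By (B.1), $\Phi_{c^\star}(a_0)$ is the constant term of $c^\star(\zeta)Q(1/\zeta)^2=Q(\zeta)Q(1/\zeta)$, which is $\Gamma$.

Multiply $c^\star$ by
$$\frac{(1+\varrho)(1-\zeta^{-2})}{2(1-\varrho\zeta^{-2})},\qquad 0<\varrho<1.$$
This factor has modulus at most one on the circle and tends to $1$ almost everywhere as $\varrho\uparrow1$. Now truncate the cofactor of $1-\zeta^{-2}$ and rescale. We obtain a Laurent polynomial $c=(1-\zeta^{-2})\tilde c$ with powers at most $T-2$, with $|c|\le1$ on the circle, and with $\Phi_c(a_0)$ arbitrarily close to $\Gamma$.

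Define the instrument $\iota_t=\sum_jc_ju_{t-1-j}$, keeping only inputs with index in $[1,N-T]$. Let $\hat a$ be the projection onto $[-1,1]$ of
$$\frac{\sum_{t\le N}\iota_t(x_{t+1}-u_t)}{\sum_{t\le N}\iota_tx_t}=a+\frac{\sum_t\iota_tw_t}{\sum_t\iota_tx_t}.$$
For any sequence $v_t\in\mathcal F_{t-T}$,
$$\sum_t\iota_tv_t=\sum_{s=1}^{N-T}u_sV_s,\qquad V_s=\sum_jc_jv_{s+1+j}\in\mathcal F_{s-1}. \tag{B.2}$$
Taking $v=w$ and using $|c|\le1$ gives $\mathbb E(\sum_t\iota_tw_t)^2\le\mathbb E\|w\|_2^2\le N$.

For the denominator, $\sum_t\iota_tx_t^{\rm new}$ is a sum of finitely dependent terms. It equals $N\Phi_c(a)+O(\sqrt N)$ in $L^4$. Next take $v=x^{\rm old}$ in (B.2), so that $V_s=\sum_j\tilde c_j(v_{s+1+j}-v_{s-1+j})$. The coefficients of $(1-\zeta^2)/(1-a\zeta)$ have $\ell_1$ norm at most $4$ for $|a|\le1$. Thus $\|V\|_2\lesssim\|u\|_2+\sqrt N$, and the Burkholder–Rosenthal inequality bounds $\sum_t\iota_tx_t^{\rm old}$ by $O(\sqrt N)$ in $L^4$.

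The denominator is therefore at least $N(\Phi_c(a)-N^{-1/8})$, except with probability $O(N^{-3/2})$. This gives
$$N\,\mathbb E(\hat a-a)^2\le\Phi_c(a)^{-2}+o(1),$$
uniformly over admissible noise and over $a$ near $a_0$. Let $\eta\to0$, and then let $\Phi_c(a_0)\to\Gamma$.

### B.2 Lower bound

By continuity of $\Gamma_T$, it suffices to treat $|a_0|<1$. Fix $\sigma^2<1/\Gamma$ and $M>0$, and let $g$ be standard Gaussian white noise independent of $u$. For $|\theta|\le M$, take $a=a_0+\theta/\sqrt N$ and
$$w_t=\sigma\,(Q(\mathsf L)g)_t+\frac{\theta}{\sqrt N}\Big[(Q_a(\mathsf L)^2u)_{t-1}-x_t\Big].$$
By (B.1), the inputs after time $t-T$ cancel in the bracket, so this noise respects the delay. The dynamics become
$$x_{t+1}-a_0x_t-u_t=\sigma(Q(\mathsf L)g)_t+\frac\theta{\sqrt N}(Q_a(\mathsf L)^2u)_{t-1}. \tag{B.3}$$
Thus $\mathbb Ex_t^2=O(1)$, and $\|w\|_2^2/N\to\sigma^2\Gamma<1$ in probability, uniformly in $\theta$. Switching the noise off before it exceeds its budget changes the law by $o(1)$.

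Given $u$, the states are equivalent to the sequence obtained by applying $Q(\mathsf L)^{-1}$ to (B.3). That sequence is
$$\sigma g+\frac\theta{\sqrt N}\,\mathsf LQ(\mathsf L)u,$$
plus a mean shift of squared norm $O(\|u\|_2^2/N^2)$, which changes the law by $o(1)$.

Since $\|\mathsf LQ(\mathsf L)u\|_2^2/N\to\Gamma$, a sufficient statistic is a single normal observation with mean $\theta$ and variance tending to $\sigma^2/\Gamma$. Estimates of $\theta$ may be restricted to $[-M,M]$, so the loss is bounded and the $o(1)$ errors do not affect the limiting risk. The minimax risk for a normal mean in $[-M,M]$ tends to the variance as $M\to\infty$ (Bickel, 1981). Letting $M\to\infty$ and then $\sigma^2\uparrow1/\Gamma$ gives $\liminf_N\mathfrak R(N,\eta)\ge\Gamma^{-2}$ for every $\eta>0$. ∎
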